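\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref,cleveref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\sg}{\texttt{sg}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Lower Bounds on the Latent Mismatch of\\ Free-Form Injective Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Free-form injective flows train an autoencoder on $\R^D$ with a single-pass likelihood surrogate, aiming for a standard normal code $z\in\R^d$. Trained codes miss this target, and it was left open whether larger networks close the gap. We prove lower bounds that depend neither on network size nor on the reconstruction weight. For data with isotropic Gaussian noise and networks with affine layers at the bottleneck and output, $E\|z\|^2$ and the reconstruction error of every stationary point lie in an explicit ellipse. On large noisy rank-one matrices of signal strength $\theta>1$, reconstructing as well as the data manifold then forces $E\|z\|^2\ge(1+\theta^{-2}-o(1))d$. For any smooth positive density on a closed $d$-manifold with small noise $\sigma$, an optimal decoder and an error of at most $(D-d)\sigma^2$ force $E\|z\|^2\ge d+\frac34\sigma^2E\|\II\|^2-O(\sigma^3)$, where $\II$ is the second fundamental form. These bounds are optimal given the stationarity equations they use. Outside the Gaussian noise model, we construct data on which the update vanishes in every direction, the reconstruction error is arbitrarily small, and the code is arbitrarily close to any given centered finite mixture of unit Gaussians. Finally, we remove the bias at constant extra cost for self-consistent nearest-point autoencoders.
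\end{abstract}

\section{Introduction}

An autoencoder becomes a generative model once the distribution of its code is known. Injective flows arrange this by maximum likelihood on the decoder manifold \citep{brehmer,caterini}, which traditionally requires special architectures and a costly log-determinant. The free-form injective flow (FIF) of \citet{fif} needs neither. It uses the decoder Jacobian in place of the pseudoinverse of the encoder Jacobian, so that a gradient costs only two Jacobian products.

The resulting codes are not standard normal. On CelebA, sampling from a Gaussian mixture fitted after training improves the FID from 47.3 to 37.4 \citep{fif}. A gap, from 45.7 to 41.2, remains in the recent refinement of \citet{nae}. \citet{fif} list this as an open problem. They observe that extra layers in the latent space help, which suggests that the cause is limited capacity.

We show that there is also a cause which capacity does not remove. The exact log-determinant drives $E\|z\|^2$ to the latent dimension $d$. The surrogate drives it to the average divergence of the reconstruction map, known in statistics as its \emph{degrees of freedom}. The two agree for a linear projection, which is the case analyzed by \citet{fif}. For nonlinear models we bound the degrees of freedom from below, using the reconstruction error and no bounds on the derivatives of the networks.

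Our contributions are as follows. The first three concern data with isotropic Gaussian noise.
\begin{itemize}
\item For networks with affine bottleneck and output layers, we derive a trade-off between reconstruction error and latent second moment. It holds at stationary points and on time average along bounded gradient flow trajectories (\cref{sec:balance,sec:ellipse}).
\item On every smooth closed manifold with small noise, we bound the excess second moment in terms of curvature, for optimal decoders that reach the noise level (\cref{sec:curv}).
\item On large rank-one matrices, we show that the excess is a constant fraction of $d$ for models that reconstruct as well as the data manifold (\cref{sec:rankone}).
\item We construct data for which equilibria have nearly arbitrary mixtures of unit Gaussians as codes (\cref{sec:mixtures}), and give a surrogate that is exact for self-consistent nearest-point autoencoders (\cref{sec:fix}).
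\end{itemize}

\section{Related work}

\paragraph{Theory of free-form flows}
\citet{fif} show that linear models recover PCA for a large reconstruction weight. For $d=D$, \citet{fff} bound the gradient error by the deviation of $f'g'$ from the identity, where $f$ is the encoder and $g$ the decoder. They also show that critical points with minimal reconstruction loss learn the data distribution. \citet{nae} improve training by choosing, probe by probe, whether the surrogate acts on the encoder or the decoder. These are the closest works to ours. None gives a lower bound on the latent mismatch.

\paragraph{Degrees of freedom}
The link between divergence and squared error is due to \citet{stein}; see also \citet{efron}. It is known that projecting onto a nonconvex set can use more degrees of freedom than the dimension of the set \citep{janson}, and formulas exist for nonlinear least squares \citep{hansen} and low-rank approximation \citep{yuan}. Those results treat given estimators, whereas we need bounds over all autoencoders that training could produce. Deriving identities from scale symmetries of a network follows \citet{du} and \citet{kunin}.

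\paragraph{Manifolds with noise}
Self-consistent curves and their bias under noise go back to \citet{hastie}. Small-noise expansions of the Bayes risk and the score are given by \citet{butler}, \citet{li} and \citet{brosse}. We derive the version we need in \cref{lem:mmse} without claiming it as new. Our mixture examples use Stein kernels \citep[see][]{fathi}, built along segments as in the zero-bias transformation of \citet{goldstein}.

\section{Background}

\paragraph{Notation}
A \emph{pair} consists of an encoder $f:\R^D\to\R^d$ and a decoder $g:\R^d\to\R^D$, with $d<D$. We write $z=f(x)$, $\hat x=g(z)$, $r=x-\hat x$ and $\bar x=Ex$. Primes denote Jacobians. Our two quantities of interest are
\[
R=E\|r\|^2,\qquad Q=E\|z\|^2 .
\]
A standard normal code has $Q=d$. Since Gaussians maximize entropy, any code is at Kullback--Leibler divergence at least $\frac d2\big(\frac Qd-1-\log\frac Qd\big)$ from $\N(0,I)$.

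\paragraph{The FIF update}
With a standard normal prior, a weight $\beta>0$ and a probe with $E\epsilon\epsilon^\top=I$, FIF differentiates
\begin{equation}\label{eq:loss}
\tfrac12\|z\|^2-\epsilon^\top f'(x)\,\sg\big(g'(z)\epsilon\big)+\beta\|r\|^2,
\end{equation}
where $\sg$ stops gradients. The mean derivative along a perturbation $(\phi,\psi)$ of $(f,g)$ is
\begin{equation}\label{eq:G}
\G(\phi,\psi)=E\Big[z^\top\phi(x)-\tr\big(\phi'(x)g'(z)\big)-2\beta\,r^\top\big(g'(z)\phi(x)+\psi(z)\big)\Big].
\end{equation}
A parameterized pair is \emph{stationary} if the mean derivative with respect to every weight is zero.

\paragraph{Noisy data}
We call the data \emph{noisy} if $x=y+\sigma\xi$, where $\sigma>0$, $y$ has finite moments of all orders, and $\xi\sim\N(0,I)$ is independent of $y$. This includes a finite training set with added noise, as used by \citet{fif}. With $p$ the density of $x$, the total variance and Fisher information are
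\[
T=E\|x-\bar x\|^2,\qquad J=E\|\nabla\log p(x)\|^2\le D/\sigma^2 .
\]
A pair is \emph{regular} if $f$ and $g$ are smooth and, together with their Jacobians, grow at most polynomially. We also admit piecewise linear networks, with Jacobians given by automatic differentiation. In both cases $g\circ f$ is locally Lipschitz with Jacobian $g'(z)f'(x)$ almost everywhere. Its degrees of freedom are
\[
\df=E\dv(g\circ f)(x)=E\tr\big(f'(x)g'(z)\big).
\]

\section{Lower bounds on the latent second moment}

Our starting point is that stationarity imposes
\begin{equation}\label{eq:L}
E\|z\|^2=E\tr\big(f'(x)g'(z)\big). \tag{L}
\end{equation}
We derive this in \cref{sec:balance} and then bound the right-hand side. Omitted proofs are in the appendix.

\subsection{Balance equations}\label{sec:balance}

Consider the path $f_t=e^tf$, $g_t(z)=g(e^{-t}z)$. It leaves $\hat x$ unchanged, multiplies $z$ and $f'(x)$ by $e^t$, and multiplies $g'(z)$ by $e^{-t}$. The derivative of \eqref{eq:loss} at $t=0$ is $\|z\|^2-\epsilon^\top f'g'\epsilon$, with mean $Q-\df$. Thus \eqref{eq:L} holds at every stationary point of an architecture whose weights can follow this path. An affine layer on each side of the bottleneck suffices. Fully connected residual blocks may sit in between, since their first and last layers absorb the scaling.

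The decoder surrogate $\sg(\epsilon^\top f'(x))g'(z)\epsilon$ has the same derivative along this path as the encoder surrogate, provided $z$ is not detached. So \eqref{eq:L} also holds for any rule that switches between the two, such as that of \citet{nae}.

For the FIF update, a decoder that can move in the direction $\psi=v\circ g$, where $v$ is a vector field on $\R^D$, gives a second equation:
\begin{equation}\label{eq:O}
E\big[r^\top v(\hat x)\big]=0. \tag{O$_v$}
\end{equation}
An affine output layer gives \eqref{eq:O} for all affine $v$. An \emph{optimal decoder}, $g(z)=E[x\mid z]$, gives it for all Lipschitz $v$.

We call a regular pair \emph{balanced} if it satisfies \eqref{eq:L} and \eqref{eq:O} with $v(x)=x-\bar x$. Regular stationary points of networks with affine bottleneck and output layers are balanced for every $\beta$.

\subsection{The trade-off with reconstruction}\label{sec:ellipse}

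\begin{theorem}\label{thm:ellipse}
Let the data be noisy.
\begin{enumerate}
\item[(i)] Every regular pair satisfying \eqref{eq:L} has $|Q-D|\le\sqrt{RJ}$.
\item[(ii)] Every balanced pair satisfies
\begin{equation}\label{eq:ellipse}
\big(TQ-D(T-R)\big)^2\le R\,(T-R)\,(TJ-D^2).
\end{equation}
\item[(iii)] Every $(R,Q)$ in this ellipse with $0<R<T$ and $Q>0$ is a limit of the values of balanced pairs.
\item[(iv)] Let $f(x)=W_1a(x)$ and $g(z)=W_3b(W_2z)+w_0$ be regular, with any bias of $f$ absorbed into $W_1$. Let $W_1,W_2,W_3,w_0$ follow the gradient flow of the FIF update, while the subnetworks $a,b$ evolve arbitrarily. If these four weights are $o(\sqrt t)$ as $t\to\infty$, then the time averages of $(R,Q)$ are bounded and all their limit points satisfy \eqref{eq:ellipse}.
\end{enumerate}
\end{theorem}

By (i), if growing capacity drives $R$ to zero, then $Q$ tends to the \emph{data} dimension $D$. A standard normal code requires $R\ge(D-d)^2/J$. Part (iv) covers training that never converges, which is possible in principle for an update with stopped gradients.

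On Gaussian data, the linear solution of \citet{fif} cannot be improved without inflating the code.

\begin{corollary}\label{cor:pca}
Let $x$ be Gaussian with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_D>0$. If a regular pair satisfies \eqref{eq:L}, satisfies \eqref{eq:O} for all affine $v$, and has $Q\le d$, then $R\ge\sum_{i>d}\lambda_i$.
\end{corollary}

\subsection{The price of curvature}\label{sec:curv}

Let $\M\subset\R^D$ be a smooth compact $d$-manifold without boundary, and let $y$ have a smooth positive density $\rho$ on it. Write $\II$ for the second fundamental form, $\|\II\|$ for its Hilbert--Schmidt norm and $H=\tr\II$ for the mean curvature vector. Define
\[
v_*=\nabla_\M\log\rho+H .
\]
Expectations of functions on $\M$ are taken at $y$.

\begin{theorem}\label{thm:curv}
Fix a smooth Lipschitz field $v$ on $\R^D$. There are $C,\sigma_0>0$, depending only on $\M,\rho,v$, with the following property. For $x=y+\sigma\xi$ with $\sigma\le\sigma_0$, every regular pair satisfying \eqref{eq:L} and \eqref{eq:O} has
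\begin{equation}\label{eq:curv}
Q-d\ \ge\ \frac{(D-d)\sigma^2-R}{2\sigma^2}+\sigma^2\Big(\tfrac34E\|\II\|^2-\tfrac12E\|v-v_*\|^2\Big)-C\sigma^3 .
\end{equation}
If $v=v_*$ on $\M$, then for every $c\in\R$ there are such pairs with $R=(D-d)\sigma^2+c\sigma^4+O(\sigma^5)$ for which the two sides differ by $O(\sigma^3)$.
\end{theorem}

For an optimal decoder we may take $v$ to extend $v_*$, which gives
\[
R\le(D-d)\sigma^2\quad\Longrightarrow\quad Q\ge d+\tfrac34\sigma^2E\|\II\|^2-C\sigma^3 .
\]
For the uniform law on a round sphere, $v_*$ is a multiple of $y-\bar x$, so being balanced is enough. The hypothesis on $R$ does not ask the model to fit noise. The proof shows that projecting onto $\M$ and shifting by $-\sigma^2H/2$ already has error $(D-d)\sigma^2-\frac12\sigma^4E\|\II\|^2+O(\sigma^5)$, and $d+\sigma^2E\|\II\|^2+O(\sigma^3)$ degrees of freedom.

\subsection{Locating and removing the bias}\label{sec:fix}

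The surrogate is derived for pairs that are optimal for reconstruction. For such pairs the excess has an exact formula, for any data with a finite mean. Call a pair \emph{principal} if:
\begin{itemize}
\item $g$ is a smooth injective immersion with $g(z)=E[x\mid z]$, and
\item on an open set containing $g(\R^d)$ and almost all data, $f$ is smooth and $f(x)$ minimizes $\|x-g(\cdot)\|$.
\end{itemize}
Put $A_r=\sum_ir_i\nabla^2g_i(z)$ and $S=(g'^\top g')^{-1}A_r$. This is the shape operator of the decoder manifold in the direction $r$.

\begin{proposition}\label{prop:principal}
For a principal pair, the eigenvalues $\kappa_i$ of $S$ are real and below one, and $f'(x)g'(z)=(I-S)^{-1}$. Under \eqref{eq:L},
\begin{equation}\label{eq:kappa}
Q=d+E\sum_{i=1}^d\frac{\kappa_i^2}{1-\kappa_i}.
\end{equation}
At a principal pair, the surrogate
\begin{equation}\label{eq:fix}
-\epsilon^\top f'(x)\,\sg\big(g'(z)\epsilon-f'(\hat x)^\top A_r\epsilon\big)
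\end{equation}
gives an unbiased gradient of $-\frac12\log\det(f'(x)f'(x)^\top)$. With this surrogate, the update vanishes along all $\phi=h\circ f$ with $h\in C_c^\infty(\R^d;\R^d)$ if and only if $z\sim\N(0,I)$.
\end{proposition}

The bias thus comes from evaluating $f'$ at $x$ while keeping the pseudoinverse that belongs to $\hat x$. Its first-order part averages out, and the remainder is nonnegative. The correction costs one Hessian-vector product of the decoder and one more vector-Jacobian product of the encoder, whatever the value of $d$.

\section{Examples}

The excess in \cref{thm:curv} is small for a fixed manifold. We now show that it can be a constant fraction of $d$, and that the mismatch need not be a mere change of scale.

\subsection{Rank-one matrices}\label{sec:rankone}

Identify $\R^D$ with the symmetric $n\times n$ matrices under the Frobenius norm. Let
\[
y=\tfrac\theta n\,uu^\top,\qquad u\sim\N(0,I_n),\qquad \sigma^2=2/n .
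\]
The clean data lie on the cone $\M=\{ww^\top:w\in\R^n\}$ of dimension $d=n$. For $\theta>1$ the signal can be estimated from $x$ better than by chance. Let $R_\M=E\operatorname{dist}(x,\M)^2$.

\begin{theorem}\label{thm:rankone}
Fix $\theta>1$ and $0\le\delta\le2$. Any sequence of balanced pairs with $R\le R_\M+\delta$ satisfies
\[
\liminf_{n\to\infty}\frac Qd\ \ge\ 1+\frac1{\theta^2}-\frac\delta2 .
\]
There are balanced pairs with $R\le R_\M$ and $Q/d\to1+\theta^{-2}$.
\end{theorem}

The lower bound uses only \eqref{eq:ellipse}, so it also holds for the limit points in \cref{thm:ellipse}(iv). The variance explained by the data manifold is $T-R_\M\to(\theta+\theta^{-1})^2$. A balanced model therefore either gives up a constant fraction of this variance, or has a code at divergence $\Omega(d)$ from its prior. As $\theta\downarrow1$, the inflation factor approaches two.

\subsection{Mixtures as latent distributions}\label{sec:mixtures}

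Let $D=(d+1)(d+4)/2$. Let $\mu$ be any centered, compactly supported law on $\R^d$, and put $q=\mu*\N(0,I)$. The data in this subsection are purpose-built and do not have Gaussian noise added.

\begin{theorem}\label{thm:mix1}
There is a fixed pair $(f,g)$ such that, for every $\mu$, there are data for which the pair is principal, $z\sim q$, and
\[
\G(h\circ f,\psi)=0
\]
for all $\beta$, all $C^1$ maps $h$ with bounded derivative, and all $\psi$ of polynomial growth. If $d=1$, no other reparameterization $(k\circ f,g\circ k^{-1})$ by an increasing diffeomorphism with $Ek(z)^2<\infty$ has this stationarity property.
\end{theorem}

The directions $h\circ f$ are those offered by additional latent layers. The decoder generates the same distribution for every $\mu$. Its total variation distance from the projected data equals that between $\N(0,I)$ and $q$, which can be arbitrarily close to one.

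If the data may depend on $\beta$, the update can vanish in all directions.

\begin{theorem}\label{thm:mix2}
For every $\mu$ and $\beta>\frac12$ there are data, a polynomial encoder and a linear decoder with $f\circ g=\mathrm{id}$ and $f'(\hat x)=g'(z)^\dagger$, such that $\G(\phi,\psi)=0$ for all $C^1$ maps $\phi,\psi$ which, with their derivatives, grow at most polynomially. For fixed $\mu$ and $\beta\to\infty$, both $R$ and the total variation distance between the law of $z$ and $q$ are $O(1/\beta)$.
\end{theorem}

\section{Conclusion}

The FIF surrogate matches the latent second moment to the degrees of freedom of the autoencoder. Under Gaussian noise and the stated balance equations, this gives i) an explicit trade-off with reconstruction, ii) an excess governed by curvature for accurate models on closed manifolds, and iii) a constant-factor inflation for accurate models on rank-one matrices. None of these bounds improves with network size.

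Several limits remain. Our matching constructions satisfy the balance equations, but need not be stationary for a prescribed architecture. We do not claim that the equilibria of \cref{sec:mixtures} are stable. Weight decay, batch statistics, sigmoid outputs and other priors alter one or both balance equations. We ran no experiments, so it is open how much of the mismatch on images is due to this mechanism, and how \eqref{eq:fix} behaves away from principal pairs.

\begin{thebibliography}{99}
\bibitem[Benaych-Georges and Nadakuditi(2011)]{bgn} F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.}, 2011.
\bibitem[Brehmer and Cranmer(2020)]{brehmer} J. Brehmer and K. Cranmer. Flows for simultaneous manifold learning and density estimation. \emph{NeurIPS}, 2020.
\bibitem[Brosse and Dalalyan(2026)]{brosse} N. Brosse and A. S. Dalalyan. Boundary-layer asymptotics for Gaussian-smoothed singular measures. arXiv:2607.04514, 2026.
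\bibitem[Butler and Levit(2007)]{butler} L. T. Butler and B. Levit. A Bayesian approach to the estimation of maps between Riemannian manifolds. arXiv:0705.2540, 2007.
\bibitem[Caterini et~al.(2021)]{caterini} A. L. Caterini, G. Loaiza-Ganem, G. Pleiss and J. P. Cunningham. Rectangular flows for manifold learning. \emph{NeurIPS}, 2021.
\bibitem[Draxler et~al.(2024)]{fff} F. Draxler, P. Sorrenson, L. Zimmermann, A. Rousselot and U. K\"othe. Free-form flows: Make any architecture a normalizing flow. \emph{AISTATS}, 2024.
\bibitem[Du et~al.(2018)]{du} S. S. Du, W. Hu and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. \emph{NeurIPS}, 2018.
\bibitem[Efron(2004)]{efron} B. Efron. The estimation of prediction error: Covariance penalties and cross-validation. \emph{JASA}, 2004.
\bibitem[Fathi(2019)]{fathi} M. Fathi. Stein kernels and moment maps. \emph{Ann. Probab.}, 2019.
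\bibitem[Goldstein and Reinert(1997)]{goldstein} L. Goldstein and G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. \emph{Ann. Appl. Probab.}, 1997.
\bibitem[Guo et~al.(2005)]{guo} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem[Hansen and Sokol(2014)]{hansen} N. R. Hansen and A. Sokol. Degrees of freedom for nonlinear least squares estimation. arXiv preprint, 2014.
\bibitem[Hastie and Stuetzle(1989)]{hastie} T. Hastie and W. Stuetzle. Principal curves. \emph{JASA}, 1989.
\bibitem[Janson et~al.(2015)]{janson} L. Janson, W. Fithian and T. Hastie. Effective degrees of freedom: A flawed metaphor. \emph{Biometrika}, 2015.
\bibitem[Kunin et~al.(2021)]{kunin} D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins and H. Tanaka. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. \emph{ICLR}, 2021.
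\bibitem[Lelarge and Miolane(2019)]{lm} M. Lelarge and L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. \emph{Probab. Theory Relat. Fields}, 2019. arXiv:1611.03888.
\bibitem[Li and Yao(2026)]{li} R. Li and Z. Yao. Curvature-driven manifold fitting under unbounded isotropic noise. arXiv:2601.10133, 2026.
\bibitem[Rafae and Landwehr(2026)]{nae} M. A. Rafae and N. Landwehr. NAE: Normalizing AutoEncoder. arXiv:2608.12084, 2026.
\bibitem[Sorrenson et~al.(2024)]{fif} P. Sorrenson, F. Draxler, A. Rousselot, S. Hummerich, L. Zimmermann and U. K\"othe. Lifting architectural constraints of injective flows. \emph{ICLR}, 2024. arXiv:2306.01843.
\bibitem[Stein(1981)]{stein} C. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 1981.
\end{thebibliography}

\appendix

\section{Derivation of the trade-off}

For random vectors write $\langle a,b\rangle=E[a^\top b]$ and $\|a\|_2^2=\langle a,a\rangle$. Let
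\[
B=E[y\mid x],\qquad \mmse=\|y-B\|_2^2,\qquad s=-\nabla\log p(x)=(x-B)/\sigma^2 .
\]
The last equality follows by differentiating the Gaussian kernel. For any square-integrable function $F$ of $x$, define
\[
\df(F)=\langle F,s\rangle=\sigma^{-1}\langle F,\xi\rangle .
\]
This is continuous in $L^2$. By Gaussian integration by parts, it equals $E\dv F$ when $F$ is locally Lipschitz with a polynomially bounded Jacobian. In particular $\df=\df(\hat x)$ for regular pairs. Since $y-B$ is orthogonal to all functions of $x$, expanding squares gives
\begin{align}
\sigma^4J&=D\sigma^2-\mmse,\label{eq:J}\\
\|x-F\|_2^2&=D\sigma^2-2\sigma^2\df(F)+\mmse+\|F-B\|_2^2.\label{eq:sure}
\end{align}

\begin{lemma}\label{lem:approx}
Every $F\in L^2(p;\R^k)$ is an $L^2$ limit of maps $g\circ f$, with $f:\R^D\to\R^d$ and $g:\R^d\to\R^k$ smooth and compactly supported. Any regular pair with $\df>0$ can be made to satisfy \eqref{eq:L} without changing $g\circ f$.
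\end{lemma}

\begin{proof}
It suffices to treat $F=\sum_{j\ge1}c_j1_{K_j}$ with finitely many disjoint closed cubes $K_j$. Fix $g$ with $g(0)=0$ and $g(je_1)=c_j$. Let $f=\sum_jj\chi_je_1$, where the cutoffs $\chi_j$ equal one on $K_j$ and have disjoint supports shrinking to $K_j$. Then $g\circ f\to F$ by bounded convergence.

If $\df>0$, then $f$ is not constant, so $Q>0$. The path of \cref{sec:balance} multiplies $Q$ by $e^{2t}$ and preserves $g\circ f$. Choose $t$ with $e^{2t}Q=\df$.
\end{proof}

\begin{proof}[Proof of \cref{thm:ellipse}]
Let $X=x-\bar x$ and $\eta=\langle r,\hat x-\bar x\rangle$. The Gram matrix of $(X,s,r)$ is
\begin{equation}\label{eq:gram}
\begin{pmatrix}T&D&R+\eta\\ D&J&D-\df\\ R+\eta&D-\df&R\end{pmatrix}\succeq0 .
\end{equation}

(i) Use the lower right $2\times2$ minor and $Q=\df$.

(ii) Here also $\eta=0$. The Schur complement of the entry $T$ is positive semidefinite, so
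\[
(D-Q-DR/T)^2\le(J-D^2/T)(R-R^2/T).
\]
Multiplying by $T^2$ gives \eqref{eq:ellipse}.

(iii) The component of $s$ orthogonal to $X$ has squared norm $J-D^2/T$. The last display and the infinite dimension of $L^2(p)$ therefore provide $w\perp X$ with
\[
\|w\|_2^2=R-R^2/T,\qquad \langle w,s\rangle=D-Q-DR/T .
\]
The map $F=x-(R/T)X-w$ has error $R$ and $\df(F)=Q$. Moreover $\langle X,F-\bar x\rangle=\|F-\bar x\|_2^2=T-R>0$. Approximate $F$ by $\hat x=g\circ f$ using \cref{lem:approx}. Replace $g$ by $\bar x+\gamma(g-\bar x)$ with $\gamma=\langle X,\hat x-\bar x\rangle/\|\hat x-\bar x\|_2^2$. This makes $\eta=0$, and $\gamma\to1$ as the approximation improves. Finally enforce \eqref{eq:L} by \cref{lem:approx}.

(iv) The two directions of \cref{sec:balance} give, along the flow,
\[
\tfrac12\tfrac{d}{dt}\big(\|W_1\|_F^2-\|W_2\|_F^2\big)=\df-Q,\qquad
\tfrac12\tfrac{d}{dt}\big(\|W_3\|_F^2+\|w_0-\bar x\|^2\big)=2\beta\eta .
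\]
Hence the time averages of $\df-Q$ and $\eta$ tend to zero. The time average of \eqref{eq:gram} is positive semidefinite. Its minors give $(R+\eta)^2\le TR$ and $(D-\df)^2\le JR$ for the averaged quantities, which are therefore bounded. Every limit is a positive semidefinite matrix of the form \eqref{eq:gram} with $\eta=0$ and $\df=Q$, so the argument for (ii) applies.
\end{proof}

\begin{proof}[Proof of \cref{cor:pca}]
Assume $\bar x=0$ and that the covariance $\Sigma$ is diagonal. By \eqref{eq:O}, $E[r\hat x^\top]=0$. So $\hat\Sigma=E[\hat x\hat x^\top]=E[x\hat x^\top]$ satisfies $\Sigma-\hat\Sigma=E[rr^\top]$, and $\alpha_i=\hat\Sigma_{ii}/\lambda_i$ lies in $[0,1]$. Since $s=\Sigma^{-1}x$, we have $\sum_i\alpha_i=\df=Q\le d$. Thus $R=\sum_i(1-\alpha_i)\lambda_i\ge\sum_{i>d}\lambda_i$.
\end{proof}

\section{Closed manifolds with small noise}

Fix a closed tube around $\M$ whose radius is smaller than the reach. Let $\pi$ be a smooth compactly supported map that equals the nearest-point projection on this tube. The data leave the tube with probability $O(e^{-c_0/\sigma^2})$ for some $c_0>0$. The divergence theorem on $\M$ gives, for every smooth field $v$,
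\begin{equation}\label{eq:div}
E\dv_\M v=-E[v^\top v_*],
\end{equation}
where $\dv_\M v$ is the trace of $v'$ over the tangent space. Taking $v(y)=y$ shows that $E\|v_*\|^2>0$.

\begin{lemma}\label{lem:mmse}
There is a smooth compactly supported field $w$, equal to $\nabla_\M\log\rho+H/2$ on $\M$, with $\|B-\pi-\sigma^2w\|_2=O(\sigma^4)$. Moreover,
\begin{align*}
\df(\pi)&=d+\sigma^2E\big[\|\II\|^2-\tfrac12\|H\|^2\big]+O(\sigma^4),\\
\mmse&=d\sigma^2+\sigma^4E\big[\tfrac32\|\II\|^2-\|v_*\|^2\big]+O(\sigma^5).
\end{align*}
\end{lemma}

\begin{proof}
The posterior of $y$ has density proportional to $\rho(y)e^{-\|x-y\|^2/2\sigma^2}$. For $x$ in the tube, $\|x-y\|^2$ has a unique nondegenerate minimum at $\pi(x)$. Laplace's method with a compact parameter set gives $B=\pi+\sigma^2w+O(\sigma^4)$ uniformly on the tube, with $w$ smooth.

To evaluate $w$ at $x\in\M$, write $y=x+u+\frac12\II(u,u)+O(\|u\|^3)$ as a graph over the tangent space. Then $\|x-y\|^2=\|u\|^2+O(\|u\|^4)$, and the prior density of $u$ is $\rho(x)\big(1+u^\top\nabla_\M\log\rho+O(\|u\|^2)\big)$. Up to $O(\sigma^4)$, the posterior means of $u$ and of the normal part are $\sigma^2\nabla_\M\log\rho$ and $\sigma^2H/2$. Extend $w$ with compact support. As $B,\pi,w$ are bounded, the first claim follows.

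For a normal vector $\nu$ at $y$, let $S_\nu$ be the operator with quadratic form $\nu^\top\II$. On the tube, $\pi'(y+\nu)$ is the tangential projection followed by $(I-S_\nu)^{-1}$; see \eqref{eq:fprime} below. Thus
\[
(\dv\pi)(y+\nu)=d+H^\top\nu+\|S_\nu\|_F^2+O(\|\nu\|^3).
\]
On $\M$, the ambient Laplacian of a function $F$ is $\Delta_\M F-H^\top\nabla F$ plus the sum of its second normal derivatives. Hence
\[
K:=\Delta\dv\pi=2\|\II\|^2-\|H\|^2\quad\text{on }\M .
\]
Taylor's theorem gives $EF(x)=E\big[F+\frac{\sigma^2}2\Delta F+\frac{\sigma^4}8\Delta^2F\big](y)+O(\sigma^6)$ when $F$ has bounded sixth derivatives. Apply this to $\dv\pi$ and to $\|x-\pi\|^2$, whose Laplacian on the tube is $2(D-\dv\pi)$:
\[
\df(\pi)=d+\tfrac{\sigma^2}2EK+O(\sigma^4),\qquad
\|x-\pi\|_2^2=(D-d)\sigma^2-\tfrac{\sigma^4}4EK+O(\sigma^6).
\]
Also $\|\pi-B\|_2^2=\sigma^4E\big[\|\nabla_\M\log\rho\|^2+\frac14\|H\|^2\big]+O(\sigma^5)$. Inserting these in \eqref{eq:sure} with $F=\pi$ gives
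\[
\mmse=d\sigma^2+\sigma^4E\big[\tfrac34K-\|\nabla_\M\log\rho\|^2-\tfrac14\|H\|^2\big]+O(\sigma^5).
\]
This is the claim, since $\|v_*\|^2=\|\nabla_\M\log\rho\|^2+\|H\|^2$.
\end{proof}

The next lemma needs only $L^2$ information about $F$. This is why \cref{thm:curv} is uniform over networks.

\begin{lemma}\label{lem:drift}
If $\|F-B\|_2\le L\sigma^2$, then, with constants depending only on $L,\M,\rho,v$,
\[
\|v(F)-v(y)\|_2=O(\sigma),\qquad \langle x-B,v(F)\rangle=-\sigma^2E[v^\top v_*]+O(\sigma^3).
\]
\end{lemma}

\begin{proof}
We have $\|F-\pi\|_2=O(\sigma^2)$ by \cref{lem:mmse}, and $\|\pi-y\|_2=O(\sigma)$. Since $v$ is Lipschitz, the first claim follows, and
\[
\langle x-B,v(F)\rangle=\sigma\langle\xi,v(F)\rangle=\sigma\langle\xi,v(\pi)\rangle+O(\sigma^3)=\sigma^2E\dv(v\circ\pi)(x)+O(\sigma^3).
\]
The function $\dv(v\circ\pi)$ is Lipschitz and equals $\dv_\M v$ on $\M$. Now apply \eqref{eq:div}.
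\end{proof}

\begin{proof}[Proof of \cref{thm:curv}]
By \eqref{eq:sure} and \cref{lem:mmse}, uniformly over $F\in L^2$,
\begin{equation}\label{eq:master}
\begin{split}
2\sigma^2(\df(F)-d)={}&(D-d)\sigma^2-\|x-F\|_2^2+\tfrac32\sigma^4E\|\II\|^2\\
&+\|F-B\|_2^2-\sigma^4E\|v_*\|^2+O(\sigma^5).
\end{split}
\end{equation}
Take $F=\hat x$, so that $\df(F)=Q$. It remains to show
\[
\|\hat x-B\|_2^2\ge\sigma^4\big(E\|v_*\|^2-E\|v-v_*\|^2\big)-O(\sigma^5).
\]
This is immediate if $\|\hat x-B\|_2^2\ge\sigma^4E\|v_*\|^2$. Otherwise \cref{lem:drift} applies with $L^2=E\|v_*\|^2$. Together with \eqref{eq:O}, it gives $\langle B-\hat x,v(\hat x)\rangle=\sigma^2E[v^\top v_*]+O(\sigma^3)$. Therefore
\begin{align*}
\|B-\hat x\|_2^2&\ge2\sigma^2\langle B-\hat x,v(\hat x)\rangle-\sigma^4\|v(\hat x)\|_2^2\\
&=\sigma^4\big(2E[v^\top v_*]-E\|v\|^2\big)+O(\sigma^5),
\end{align*}
as required.

For sharpness, let $v=v_*$ on $\M$, fix $\gamma\in\R$, and set for $t\in[0,2]$
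\[
F_t=\pi+\sigma^2\big(w\circ\pi-t\,v\circ\pi+\gamma(x-\pi)\big).
\]
Then $\|B-F_t-t\sigma^2v(y)\|_2=O(\sigma^3)$. Apply \cref{lem:approx} to the $\R^{2D}$-valued map $(F_0,v\circ\pi)$. This yields one encoder $f$ and decoders $g_t$, affine in $t$, such that $\hat x_t=g_t\circ f$ is within $\sigma^5$ of $F_t$ in $L^2$. By \cref{lem:drift},
\[
\langle x-\hat x_t,v(\hat x_t)\rangle=\sigma^2(t-1)E\|v_*\|^2+O(\sigma^3).
\]
The left side is continuous in $t$, so \eqref{eq:O} holds exactly at some $t=1+O(\sigma)$. There $\|\hat x_t-B\|_2^2=\sigma^4E\|v_*\|^2+O(\sigma^5)$, so the second line of \eqref{eq:master} is $O(\sigma^5)$.

On $\M$ we have $w-v=-H/2$, and $E\dv_\M(-H/2)=\frac12E\|H\|^2$ by \eqref{eq:div}. With \cref{lem:mmse},
\[
\df(\hat x_t)=d+\sigma^2\big(E\|\II\|^2+\gamma(D-d)\big)+O(\sigma^3).
\]
This is positive for small $\sigma$, so we can enforce \eqref{eq:L} by \cref{lem:approx}. Now \eqref{eq:master} gives equality in \eqref{eq:curv} up to $O(\sigma^3)$, with $c=-\frac12E\|\II\|^2-2\gamma(D-d)$. Every real $c$ arises in this way. The same computation for $F_1$ with $\gamma=0$ gives the values stated after the theorem.
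\end{proof}

\section{Principal pairs}

\begin{proof}[Proof of \cref{prop:principal}]
Let $G=g'^\top g'$. Minimality of $f(x)$ gives $g'(z)^\top r=0$ and $G-A_r\succeq0$. Differentiating the first identity in $x$ gives $(G-A_r)f'(x)=g'^\top$. The right side has rank $d$, so $G-A_r\succ0$. Hence $S=G^{-1}A_r$ has real eigenvalues below one, and
\begin{equation}\label{eq:fprime}
f'(x)=(I-S)^{-1}g'(z)^\dagger,\qquad f'(\hat x)=g'(z)^\dagger=G^{-1}g'^\top .
\end{equation}
It follows that
\[
\tr(f'g')=\sum_i\frac1{1-\kappa_i}=d+\tr S+\sum_i\frac{\kappa_i^2}{1-\kappa_i}.
\]
Given $z$, the matrix $S$ is linear in $r$, so $E[S\mid z]=0$. This proves \eqref{eq:kappa}.

By \eqref{eq:fprime}, $f'(x)^\dagger=g'(I-S)=g'-f'(\hat x)^\top A_r$. The mean over $\epsilon$ of the derivative of \eqref{eq:fix} along $\phi$ is thus $-\tr(\phi'f'^\dagger)$. By Jacobi's formula this is the derivative of $-\frac12\log\det(f'f'^\top)$.

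For $\phi=h\circ f$ this derivative equals $-\dv h(z)$, and the reconstruction term vanishes because $E[r\mid z]=0$. Stationarity becomes $E[z^\top h(z)]=E\dv h(z)$ for all $h\in C_c^\infty$. Equivalently, $e^{\|z\|^2/2}$ times the law of $z$ has zero distributional gradient, which means $z\sim\N(0,I)$.
\end{proof}

\section{Details of the examples}

\subsection{Rank-one matrices}

We use two published results, both for $\lambda=\theta^2>1$.
\begin{enumerate}
\item[(a)] The largest eigenvalue $\ell$ of $x$ converges in probability to $\theta+\theta^{-1}$ \citep{bgn}.
\item[(b)] The mutual information between $u$ and the off-diagonal entries of $x$, divided by $n$, converges to a function of $\lambda$ with derivative $\frac1{4\lambda}(2-\lambda^{-1})$ \citep[Theorem 1 and Section 2.3]{lm}.
\end{enumerate}

\begin{proof}[Proof of \cref{thm:rankone}]
The diagonal of $x$ consists of $n$ Gaussian channels, each with signal-to-noise ratio $\lambda/n$. It therefore adds at most $\lambda/2$ to the mutual information. The full mutual information is concave in $\lambda$ with derivative $\frac n{4\lambda}\mmse$ \citep{guo}. Derivatives of convergent concave functions converge wherever the limit is differentiable. So (b) gives $\mmse\to2-\theta^{-2}$.

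Let $P=E\|y-Ey\|^2$, so that $P\to\theta^2$. We have $T=P+D\sigma^2$ and $D\sigma^2=n+1$. By \eqref{eq:J},
\[
a_n:=\frac{D\sigma^2}T\to1,\qquad
b_n^2:=\frac{\sigma^4(TJ-D^2)}T=\frac{D\sigma^2(P-\mmse)-P\,\mmse}{T}\to b^2,
\]
where $b=\theta-\theta^{-1}$. With $V=T-R$ and $\sigma^2=2/d$, the lower boundary of \eqref{eq:ellipse} gives
\begin{equation}\label{eq:lower}
2Q/d\ \ge\ a_nV-b_n\sqrt{VR/T}\ \ge\ a_nV-b_n\sqrt V .
\end{equation}

Next, $\operatorname{dist}(x,\M)^2=\|x\|^2-\max(\ell,0)^2$ and $\|\bar x\|^2=\theta^2/n$. The operator norm of $x$ has bounded fourth moments, so (a) yields
\[
T-R_\M\to V_0:=(\theta+\theta^{-1})^2=b^2+4 .
\]
Thus $V\ge V_0-\delta-o(1)$, and in this range the right side of \eqref{eq:lower} increases with $V$ for large $n$. Hence
\[
\liminf 2Q/d\ \ge\ V_0-\delta-b\sqrt{V_0}\ =\ 2(1+\theta^{-2})-\delta .
\]
For sharpness, apply \cref{thm:ellipse}(iii) to the point of the lower boundary with $R=R_\M-1/n$. There $R/T\to1$ and $V\to V_0$, so $Q/d\to1+\theta^{-2}$.
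\end{proof}

\subsection{Mixtures at a principal pair}

Let $\varphi$ be the standard normal density and $a\sim\mu$. Define
\[
\tau(z)=I+\frac1{q(z)}\int_0^1E\big[aa^\top\varphi(z-ta)\big]\,dt\ \succeq\ I .
\]

\begin{lemma}\label{lem:kernel}
If $z\sim q$, then $E[z^\top h(z)]=E\tr(h'(z)\tau(z))$ for all $C^1$ maps $h$ with bounded derivative.
\end{lemma}

\begin{proof}
Write $z=a+\zeta$ with $\zeta\sim\N(0,I)$. Then $E[\zeta^\top h(z)]=E\tr h'(z)$. Since $Ea=0$,
\[
E[a^\top h(z)]=E\big[a^\top\big(h(a+\zeta)-h(\zeta)\big)\big]=\int_0^1E\big[a^\top h'(ta+\zeta)a\big]dt .
\]
Adding the two identities proves the claim.
\end{proof}

\begin{proof}[Proof of \cref{thm:mix1}]
Let $u:\R^d\to\mathbb S^d\subset\R^{d+1}$ be the inverse stereographic projection. It is conformal: $u'(z)=\alpha(z)U(z)$, with $\alpha>0$, $U^\top U=I$ and $U^\top u=0$. Define
\[
g(z)=(u,uu^\top)\in\R^{d+1}\times\operatorname{Sym}(d+1)=\R^D,
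\]
and let $f$ be the nearest-point encoder. Draw $z\sim q$ and an independent fair sign, and set
\[
S=\pm\big(I-\tau(z)^{-1}\big)^{1/2},\qquad x=\big(u,\ uu^\top+\tfrac32USU^\top\big).
\]
Then $\kappa:=\|S\|_{\mathrm{op}}<1$ and $E[x\mid z]=g(z)$.

We check that $f(x)=z$. For a unit vector $w$ with $c=u^\top w$,
\begin{align*}
\|x-(w,ww^\top)\|^2-\|x-g(z)\|^2&=2\big(2-c-c^2-\tfrac32w^\top USU^\top w\big)\\
&\ge(1-c)\big((1-c)+3(1-\kappa)(1+c)\big).
\end{align*}
The last factor is bounded below by a positive constant for $c\in[-1,1]$, and $1-c=\frac12\|w-u\|^2$. So $u$ is the unique minimizer on the sphere, and it is nondegenerate. By compactness and the implicit function theorem, $f$ is smooth near $x$. The case $S=0$ shows the same near $g(z)$. Hence the pair is principal.

A direct computation gives $g'^\top g'=3\alpha^2I$. Since $U^\top u=0$, it also gives $A_r=3u'^\top USU^\top u'=3\alpha^2S$. So $S$ is the shape operator of \cref{prop:principal}, and averaging over the sign yields
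\[
E[f'g'\mid z]=\tfrac12(I-S)^{-1}+\tfrac12(I+S)^{-1}=(I-S^2)^{-1}=\tau(z).
\]
The terms of $\G(h\circ f,\psi)$ that contain $\beta$ vanish because $E[r\mid z]=0$. The remaining terms cancel by \cref{lem:kernel}.

Now let $d=1$ and suppose that $k$ gives another such pair. The scalar $f'g'$ is unchanged by reparameterization. For every $C^1$ function $\eta$ with compactly supported derivative, the two stationarity conditions read
\[
E[z\eta]=E[\tau\eta'],\qquad E[k\eta]=E[\tau\eta'/k'].
\]
They extend to the increasing functions $\eta(z)=z$ and $\eta=k$. To see this, multiply $\eta'$ by cutoffs increasing to one and keep $\eta(0)$ fixed. Then use dominated convergence on the left and monotone convergence on the right. The four resulting identities give
\[
E(k-z)^2=E\big[\tau\,(2-k'-1/k')\big]\le0 .
\]
So $k$ is the identity.
\end{proof}

\subsection{Mixtures at a fully stationary pair}

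\begin{proof}[Proof of \cref{thm:mix2}]
Put $b=2\beta$, $c=b-1>0$ and $\omega_a(t)=e^{-t^2\|a\|^2/2c}$. We define a random vector $m$ and a random orthogonal projection $P$. Their joint law is the normalized sum of two measures:
\begin{itemize}
\item $(m,P)=(a,0)$, with weight $\omega_a(1)\,\mu(da)$;
\item $(m,P)=(ta,\,aa^\top/\|a\|^2)$, with weight $c^{-1}\|a\|^2\omega_a(t)\,dt\,\mu(da)$ for $t\in[0,1]$ and $a\ne0$.
\end{itemize}
For a $C^1$ field $\Psi$, on the second part we have
\[
\frac{d}{dt}\big[\omega_a(t)\,a^\top\Psi(ta)\big]=\frac{\|a\|^2}c\,\omega_a(t)\big[c\tr(P\Psi'(m))-m^\top\Psi(m)\big].
\]
Integrate over $t$ and $\mu$. The boundary term at $t=0$ vanishes because $\mu$ is centered, and the one at $t=1$ belongs to the first part. Thus
\begin{equation}\label{eq:mP}
E[m^\top\Psi(m)]=c\,E\tr(P\Psi'(m)).
\end{equation}

Draw independently $\zeta\sim\N(0,I)$ and a fair sign $e$. The data are $x=(x_1,x_2)$, padded with a zero, where
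\[
x_1=(1+b^{-1})m+(I+cP)^{-1}\zeta,\qquad x_2=b^{-1}e\,(1,m,P).
\]
Multiplying the last two blocks of $x_2$ by $b^2$ times its first entry expresses $m$ and $P$ as homogeneous quadratic polynomials in $x_2$. Using these polynomials, define
\[
f(x)=m+(I+cP)\big(x_1-(1+b^{-1})m\big),\qquad g(z)=(z,0).
\]
At $x_2=0$, the polynomials and their derivatives vanish. Hence $f\circ g=\mathrm{id}$ and $f'(\hat x)=g'^\dagger$. Since $(I+cP)^{-1}=I-\frac cbP$, on the data we have
\[
z=m+\zeta,\qquad r=\big(b^{-1}(m-cP\zeta),\ x_2\big).
\]

For the encoder, note that $z-2\beta g'^\top r=(I+cP)\zeta$. This is minus the score of the Gaussian law of $x_1$ given $x_2$. Integration by parts in $x_1$ gives $E[(z-2\beta g'^\top r)^\top\phi]=E\tr(\phi'g')$. So $\G(\phi,0)=0$.

For the decoder, write $\psi=(\psi_1,\psi_2)$. The sign $e$ is independent of $z$, so $E[x_2^\top\psi_2(z)]=0$. With $\Psi(m)=E_\zeta\psi_1(m+\zeta)$, integration by parts in $\zeta$ and \eqref{eq:mP} give
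\[
E\big[(m-cP\zeta)^\top\psi_1(z)\big]=E\big[m^\top\Psi(m)-c\tr(P\Psi'(m))\big]=0 .
\]
So $\G(0,\psi)=0$.

Finally, $\mu$ has compact support. Hence $\Pr(P\ne0)=O(1/\beta)$, and the law of $m$ is within $O(1/\beta)$ of $\mu$ in total variation. The same bound holds after convolution with $\N(0,I)$, and
\[
R=(c/b)^2\Pr(P\ne0)+O(b^{-2})=O(1/\beta).\qedhere
\]
\end{proof}

\end{document}
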